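\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dm}{\Delta_{\max}}

\title{A Correction and a Short Proof for\\ Latent Source Time Series Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Nikolov, and Shah bound the error of weighted majority voting under a
latent source model in terms of the gap between oppositely labeled training
time series. We show that their theorem is false as stated, so it has no proof
at full strength: over $T$ time steps, noise of variance $\sigma^2$ creates a
gap of about $2\sigma^2T$ that says nothing about the labels. We then give a
short proof of a corrected theorem, using a triangle inequality and one
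Gaussian integral. Once the gap exceeds an explicit multiple of $\sigma^2T$,
it yields the published inequality with the same constants and without the
factor counting time shifts. The same argument covers nearest-neighbor
classification. Lastly, we show that the published bound holds for every gap
when its main term is multiplied by one explicit factor, which identifies
$2\sigma^2T$ as the exact threshold above which the gap is informative.
\end{abstract}

\section{Introduction}

A common way to label a time series is to compare it with labeled examples and
let the similar ones vote. To explain why this works, Chen, Nikolov, and Shah
\cite{cns} model every time series as a shifted, noisy copy of one of $m$
latent sources. Their main result \cite[Theorem~1]{cns} asserts that, with
roughly $m\log m$ examples, the error of voting decays exponentially in the
\emph{gap}, the least squared distance between examples of opposite labels.
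Their argument collects an example from every source and then bounds an
exponential moment for each wrongly labeled example at each time shift. A
second argument treats the nearest-neighbor rule. Later accounts of this
theory appear in Chen's thesis \cite{thesis} and in the monograph of Chen and
Shah \cite[Section~5.1]{monograph}. We have not checked those accounts line by
line, and our corrections refer only to \cite{cns}. We know of no earlier
correction or shorter proof.

Work on high-dimensional data suggests that the gap must be handled with care.
Hall, Marron, and Neeman \cite{hmn} showed that pairwise distances in a small
sample concentrate as the dimension grows, and Vandaele et al.\ \cite{vandaele}
describe when noise makes neighbor relations essentially random. Our
counterexample is an instance of this known phenomenon.

\textbf{Our contributions.} We do not prove \cite[Theorem~1]{cns} as stated;
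we refute it, with two sources and Gaussian noise. In its place we prove a
bound that implies the published one whenever the gap is a sufficiently large
multiple of $\sigma^2T$. A condition of this order is necessary. The discussion
following the theorem in \cite{cns} also assumes a gap of order $\sigma^2T$,
but puts no restriction on the constant.

The proof rests on one observation. If some correctly labeled example is close
to the test series, then the triangle inequality pushes \emph{all} wrongly
labeled examples away from it, at all shifts at once. Only one random distance
is left to control. This removes the coupon collector bound, the sum over
shifts, the moment bounds for individual competitors, and the separate
nearest-neighbor argument. From \cite{cns} we keep the idea of aligning an
example from the test series' own source and measuring the opposing votes
against its vote. To integrate a squared norm we use a standard Gaussian
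linearization, as in Hsu, Kakade, and Zhang \cite{hkz}. Our proofs invoke no
result from these papers.

\textbf{Outline.} Section~\ref{sec:rules} recalls the classifiers.
Section~\ref{sec:theory} gives the model, the counterexample, and the corrected
guarantees. Proofs are in the appendices; the short proof is
Appendix~\ref{app:main}, which does not depend on the other two.

\section{The Voting and Nearest-Neighbor Rules}
\label{sec:rules}

We follow the setup of \cite{cns}. A time series is a map
$q:\mathbb{Z}\to\mathbb{R}$, and $(q*\Delta)(t)=q(t+\Delta)$ is its shift.
Inner products and norms refer to the observed window:
$\langle q,q'\rangle=\sum_{t=1}^Tq(t)q'(t)$ and $\|q\|^2=\langle q,q\rangle$.
There are $n$ training examples, split by label into $\R_+$ and $\R_-$. With
$\mathcal{D}=\{-\Dm,\dots,\Dm\}$, set
\[
d(r,s)=\min_{\Delta\in\mathcal{D}}\|r*\Delta-s\|^2 .
\]

\textbf{Weighted majority voting.} Fix $\gamma,\theta>0$. The vote of example
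$r$ on series $s$ is $e^{-\gamma d(r,s)}$. The rule $\widehat L_\theta$ outputs
$+1$ if
\[
\sum_{r\in\R_+}e^{-\gamma d(r,s)}\ \ge\ \theta\sum_{r\in\R_-}e^{-\gamma d(r,s)},
\]
and $-1$ otherwise. For either true label $L\in\{\pm1\}$, an error therefore
forces
\begin{equation}
(\text{total vote for }L)\ \le\ \theta^{L}\cdot(\text{total vote for }{-L}).
\label{eq:error}
\end{equation}

\textbf{Nearest-neighbor classifier.} The rule $\widehat L_{NN}$ outputs the
label of an example minimizing $d(r,s)$, with ties broken arbitrarily.

\section{The Latent Source Model and Corrected Guarantees}
\label{sec:theory}

There are $m$ fixed time series called sources, of which $m_+\ge1$ have label
$+1$ and $m_-\ge1$ have label $-1$. The test series is
\[
S=V*\Delta+E,
\]
where $V$ is a uniformly random source, $\Delta$ is uniform on
$\{0,\dots,\Dm\}$, and $E$ has i.i.d.\ zero-mean entries with
$\E e^{\lambda E(t)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. These
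three objects are independent, and $S$ carries the label $L$ of $V$. The
training examples $R_i=V_i*\Delta_i+E_i$, $1\le i\le n$, are further
independent draws from this model. The noise assumption gives
\begin{equation}
\E e^{\langle y,E\rangle}\le e^{\sigma^2\|y\|^2/2}\quad(y\in\mathbb{R}^T),
\qquad\qquad \E\|E\|^2\le\sigma^2T,
\label{eq:noise}
\end{equation}
the first by independence and the second by expanding at $\lambda=0$. Define
the gap $G$ and the constant $K$ by
\[
G=\min_{\substack{r_+\in\R_+,\ r_-\in\R_-\\ \Delta_+,\Delta_-\in\mathcal{D}}}
\|r_+*\Delta_+-r_-*\Delta_-\|^2,
\qquad
K=\E\,\theta^L=\frac{\theta m_+}{m}+\frac{m_-}{\theta m},
\]
with $G=\infty$ if a label is missing from the training data.

\textbf{The published bound.} Theorem~1 of \cite{cns} claims that if $\beta>1$
and $n>\beta m\log m$, then
\begin{equation}
\P(\widehat L_\theta\ne L)\le
K(2\Dm+1)\,n\,e^{-(\gamma-4\sigma^2\gamma^2)G}+m^{-\beta+1}.
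\label{eq:published}
\end{equation}
Since $Kn\ge2n/m>1$, this has content only for $0<\gamma<1/(4\sigma^2)$.

The gap is random, so \eqref{eq:published} needs interpreting. One may
condition the left side on the training data, or average the right side. One
may also fix a number $g$, put it in place of $G$ on the right, and put
$\P(\widehat L_\theta\ne L,\ G\ge g)$ on the left. All three readings fail.
Below, $\Phi$ is the standard normal distribution function.

\begin{proposition}
\label{prop:counter}
(Counterexample) Let $m=2$ and $\Dm=0$, and let the noise be
$\mathcal{N}(0,\sigma^2)$. Let the source with label $\pm1$ equal
$\pm\mu\sigma$ at time $1$ and $0$ at all other times. Fix $\mu>0$ and $n$.
\begin{enumerate}
\item[(i)] For every $T$, every classifier errs with probability at least
$\Phi(-\mu)$, even conditionally on the training data.
\item[(ii)] Almost surely, $\liminf_{T\to\infty}G/T\ge2\sigma^2$.
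\end{enumerate}
Consequently, if $0<\gamma<1/(4\sigma^2)$, $2^{-\beta+1}<\Phi(-\mu)$, and
$n>2\beta\log2$, then each reading of \eqref{eq:published} fails for large $T$.
The third fails with $g=C\sigma^2T$ for any $C\in(0,2)$.
\end{proposition}

For instance, take $\mu=\sigma=\theta=1$, $\gamma=1/8$, $\beta=10$, $n=14$, and
$T=101$. The error probability exceeds $0.158$, while the right side of
\eqref{eq:published} has mean below $0.012$.

The faulty step is in \cite[Appendix~A]{cns}. There $S$ is rewritten as a
shifted training example plus a residual, and the residual is integrated as
zero-mean noise while the training data are held fixed. But the residual
contains that example's own noise, so it is not independent of the training
data.

\textbf{Theoretical guarantees.} Our main result replaces
\eqref{eq:published}.

\begin{theorem}
\label{thm:wmv}
(Corrected guarantee for weighted majority voting)
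Let $\beta>1$, $\theta>0$, and $0<\gamma<1/(3\sigma^2)$. There is an event $\A$
with $\P(\A^c)\le e^{-(1-1/\beta)n/m}$ such that, almost surely,
\begin{equation}
\P(\widehat L_\theta\ne L,\ \A\mid\R_+,\R_-)\le
Kn\,e^{2\beta T-(\gamma-3\sigma^2\gamma^2)G}.
\label{eq:main}
\end{equation}
In particular, if $n>\beta m\log m$ and $g\ge2\beta T/(\sigma^2\gamma^2)$, then
\begin{equation}
\P(\widehat L_\theta\ne L,\ G\ge g)\le
Kn\,e^{-(\gamma-4\sigma^2\gamma^2)g}+m^{-\beta+1}.
\label{eq:recovered}
\end{equation}
\end{theorem}

Inequality \eqref{eq:recovered} is the published bound without the factor
$2\Dm+1$. The sample complexity advertised in \cite{cns} also survives. Take
$\beta=2$ and $\gamma=1/(8\sigma^2)$ in \eqref{eq:main}. Then
\[
\P(\widehat L_\theta\ne L,\ G\ge64\sigma^2T)\le Kn\,e^{-T}+e^{-n/(2m)},
\]
which is at most $\delta$ once $n\ge2m\log\frac2\delta$ and
$T\ge\log\frac{2Kn}{\delta}$.

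The same proof corrects \cite[Theorem~2]{cns} and removes its entire prefactor
$(2\Dm+1)n$.

\begin{theorem}
\label{thm:nn}
(Corrected guarantee for nearest-neighbor classification)
If $\beta>1$ and $n>\beta m\log m$, then for every $g\ge0$,
\[
\P(\widehat L_{NN}\ne L,\ G\ge g)\le e^{2\beta T-g/(12\sigma^2)}+m^{-\beta+1}.
\]
The first term is at most $e^{-g/(16\sigma^2)}$ when $g\ge96\beta\sigma^2T$.
\end{theorem}

\textbf{Gaps near the noise level.} The constants multiplying $T$ above were
chosen to keep the proof short. A second argument, closer to the calculation in
\cite{cns}, repairs \eqref{eq:published} for every gap with a single factor.

\begin{theorem}
\label{thm:all}
(The published bound with a correction factor)
Let $\theta>0$ and $0<\gamma<1/(4\sigma^2)$. For every $g\ge0$,
\[
\P(\widehat L_\theta\ne L,\ G\ge g)\le
(1-2\sigma^2\gamma)^{-T}\,K(2\Dm+1)\,n\,e^{-(\gamma-4\sigma^2\gamma^2)g}
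+e^{-n/m}.
\]
The last term is at most $m^{-\beta}$ when $n>\beta m\log m$.
\end{theorem}

Write $\kappa=2\sigma^2\gamma$. If the factor $(1-\kappa)^{-T}$ is replaced by
$e^{cT}$, then Proposition~\ref{prop:counter}, with $n$ large and $C$ close to
$2$, forces $c\ge\kappa-2\kappa^2$. Our value is
$-\log(1-\kappa)=\kappa+O(\kappa^2)$, so it is optimal to first order in
$\kappa$. Moreover, at $g=C\sigma^2T$ the first term in Theorem~\ref{thm:all} is
\[
K(2\Dm+1)\,n\,\exp\Big(T\big[\kappa(1-C/2)+O(\kappa^2)\big]\Big).
\]
For any $C>2$ this decays exponentially in $T$ once $\gamma$ is small enough.
For $C<2$, Proposition~\ref{prop:counter} rules out such a guarantee for every
classifier. In this sense $2\sigma^2T$ is the exact threshold.

\appendix

\section{Proof of Proposition \ref{prop:counter}}

The pair $(S,L)$ is independent of the training data, and only
$S(1)\sim\mathcal{N}(L\mu\sigma,\sigma^2)$ depends on $L$. The Bayes rule is
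thus the sign of $S(1)$, whose error is $\Phi(-\mu)$. This proves (i).

For $i\ne j$, the differences $R_i(t)-R_j(t)$ with $t\ge2$ are i.i.d.\
$\mathcal{N}(0,2\sigma^2)$. By the strong law of large numbers,
$\|R_i-R_j\|^2/T\to2\sigma^2$. There are finitely many pairs, so (ii) follows.

By (ii) and bounded convergence, the right side of \eqref{eq:published} tends
to $2^{-\beta+1}<\Phi(-\mu)$ almost surely and in mean. With (i), this refutes
the first two readings. For $g=C\sigma^2T$ with $0<C<2$, we have
\[
\P(\widehat L_\theta\ne L,\ G\ge g)\ge\Phi(-\mu)\,\P(G\ge g)\to\Phi(-\mu),
\]
while the claimed bound again tends to $2^{-\beta+1}$. This refutes the third.
\qed

\medskip
In the numerical instance there are at most $49$ oppositely labeled pairs, and
$\E e^{-Y^2/16}=(4/5)^{1/2}$ for $Y\sim\mathcal{N}(0,2)$. So the right side of
\eqref{eq:published} has mean at most $14\cdot49\cdot(4/5)^{50}+2^{-9}<0.012$,
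whereas $\Phi(-1)>0.158$.

\section{Proof of Theorems \ref{thm:wmv} and \ref{thm:nn}}
\label{app:main}

\textbf{One good example.} Align example $i$ with the test series by the shift
$\Delta-\Delta_i\in\mathcal{D}$:
\begin{equation}
R_i*(\Delta-\Delta_i)=V_i*\Delta+W_i,
\qquad\text{where } W_i=E_i*(\Delta-\Delta_i).
\label{eq:align}
\end{equation}
Given all sources and shifts, the $W_i$ are independent copies of the noise.
Call $i$ \emph{good} if $V_i=V$ and $\|W_i\|^2\le\beta\sigma^2T$, and let $\A$
be the event that some $i$ is good. Given $(V,\Delta)$, the indices are good
independently, each with probability at least $(1-1/\beta)/m$ by
\eqref{eq:noise} and Markov's inequality. Hence
$\P(\A^c)\le e^{-(1-1/\beta)n/m}$. On $\A$, let $a=V*\Delta+W$ be the first
good example, aligned as in \eqref{eq:align}, and put $z=S-a=E-W$.

\textbf{The triangle inequality.} Let $\varepsilon=3\sigma^2\gamma\in(0,1)$,
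and let $b$ be any allowed shift of any example with label $-L$. Then
$\|a-b\|^2\ge G$, and
$2\langle a-b,z\rangle\ge-\varepsilon\|a-b\|^2-\|z\|^2/\varepsilon$. Therefore
\[
\|S-b\|^2-\|z\|^2=\|a-b\|^2+2\langle a-b,z\rangle
\ge(1-\varepsilon)G-\|z\|^2/\varepsilon .
\]
So every vote for $-L$ is at most $\rho\,e^{-\gamma\|z\|^2}$, where
\[
\rho=e^{-(\gamma-3\sigma^2\gamma^2)G}\;e^{\|z\|^2/(3\sigma^2)},
\]
while the good example casts a vote of at least $e^{-\gamma\|z\|^2}$ for $L$.
Using \eqref{eq:error}, and the fact that a nearest neighbor casts the largest
vote, we get on $\A$
\begin{equation}
\mathbf{1}\{\widehat L_\theta\ne L\}\le\theta^Ln\rho,
\qquad\qquad
\mathbf{1}\{\widehat L_{NN}\ne L\}\le\rho .
\label{eq:pointwise}
\end{equation}
(If no example has label $-L$, neither rule errs.)

\textbf{One Gaussian integral.} Condition on everything except the test noise
$E$; this fixes $\A$, $L$, $G$, and $W$. Let $\xi\sim\mathcal{N}(0,I_T)$ be
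independent of the rest, and let $c=\sqrt{2/(3\sigma^2)}$. On $\A$,
\[
\E_E\,e^{\|z\|^2/(3\sigma^2)}
=\E_\xi\E_E\,e^{c\langle\xi,E-W\rangle}
\overset{(i)}{\le}\E_\xi\,e^{\|\xi\|^2/3-c\langle\xi,W\rangle}
\overset{(ii)}{=}3^{T/2}e^{\|W\|^2/\sigma^2}
\le e^{2\beta T},
\]
where $(i)$ is \eqref{eq:noise} and $(ii)$ completes the square. Insert this
in \eqref{eq:pointwise}. Since $L$ is independent of the training data and
$\E\theta^L=K$, we obtain \eqref{eq:main}.

If $n>\beta m\log m$, then $\P(\A^c)\le m^{-\beta+1}$. Integrating
\eqref{eq:main} over $\{G\ge g\}$ and using $2\beta T\le\sigma^2\gamma^2g$
gives \eqref{eq:recovered}. The second inequality in \eqref{eq:pointwise}, with
$\gamma=1/(6\sigma^2)$, gives Theorem~\ref{thm:nn} in the same way. \qed

\section{Proof of Theorem \ref{thm:all}}

Except with probability $(1-1/m)^n\le e^{-n/m}$, some example has source $V$.
Condition on all sources and shifts, assume that such an example exists, and
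let $a=V*\Delta+W$ be the first one, aligned as in \eqref{eq:align}. Let $b$
range over the at most $(2\Dm+1)n$ allowed shifts of examples with label $-L$,
and put $u_b=a-b$. By \eqref{eq:error},
\begin{equation}
\mathbf{1}\{\widehat L_\theta\ne L\}
\le\theta^L\sum_b e^{-\gamma(\|S-b\|^2-\|S-a\|^2)}
=\theta^L\sum_b e^{-\gamma\|u_b\|^2-2\gamma\langle u_b,S-a\rangle}.
\label{eq:sum}
\end{equation}
On $\{G\ge g\}$ we have
$\gamma\|u_b\|^2\ge(\gamma-4\sigma^2\gamma^2)g+4\sigma^2\gamma^2\|u_b\|^2$.
As $S-a=E-W$, it suffices to show for each $u=u_b$ that
\begin{equation}
\E\,e^{2\gamma\langle u,W-E\rangle-4\sigma^2\gamma^2\|u\|^2}\le(1-\kappa)^{-T},
\qquad \kappa=2\sigma^2\gamma\in(0,\tfrac12).
\label{eq:moment}
\end{equation}

Write $u=h+W$ with $h=V*\Delta-b$. Under our conditioning, $h$, $W$, and $E$
are independent, so we may fix $h$. Integrating out $E$ by \eqref{eq:noise}
bounds the left side of \eqref{eq:moment} by $\E e^{q(W)}$, where
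\[
q(w)=2\gamma\langle h+w,w\rangle-2\sigma^2\gamma^2\|h+w\|^2
=\frac{\|w\|^2-\|(1-\kappa)w-\kappa h\|^2}{2\sigma^2}.
\]
This has the form $\alpha\|w\|^2+\langle y,w\rangle+q(0)$ with $\alpha>0$. For
an independent $\xi\sim\mathcal{N}(0,I_T)$, \eqref{eq:noise} gives
\[
\E e^{\alpha\|W\|^2+\langle y,W\rangle}
=\E_\xi\E_W\,e^{\langle\sqrt{2\alpha}\,\xi+y,\,W\rangle}
\le\E_\xi\,e^{\sigma^2\|\sqrt{2\alpha}\,\xi+y\|^2/2},
\]
with equality when $W\sim\mathcal{N}(0,\sigma^2I_T)$. Thus $\E e^{q(W)}$ is at
most its Gaussian value,
\[
(2\pi\sigma^2)^{-T/2}\int_{\mathbb{R}^T}
e^{-\|(1-\kappa)w-\kappa h\|^2/(2\sigma^2)}\,dw=(1-\kappa)^{-T}.
\]
This proves \eqref{eq:moment}. Summing over $b$ and using $\E\theta^L=K$
finishes the proof. \qed

\medskip
Inequality \eqref{eq:sum} also shows what the calculation in \cite{cns} does
establish. Suppose the training set is fixed, and $S$ is an allowed shift $a$ of
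an example with label $L$ plus \emph{fresh} i.i.d.\ noise with sub-Gaussian
parameter $\sqrt2\sigma$. Then each term of the sum in \eqref{eq:sum} has mean
at most $e^{-(\gamma-4\sigma^2\gamma^2)\|u_b\|^2}$, which gives exactly the
first term of \eqref{eq:published}. That is a different model from the latent
source model, and the factor $(1-2\sigma^2\gamma)^{-T}$ accounts for the
difference.

\end{document}
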